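\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Identifying Predictive States One Random Feature at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wieck-Sosa and Shalizi showed that the $p$-dimensional predictive state of a stochastic process is almost surely determined by the conditional expectations of $2p+1$ random Fourier features. Their proof invokes the finite witness theorem, which rests on subanalytic geometry. We prove the same theorem, under the same assumptions, by a short induction in which each feature removes one dimension from the set of pairs of states that have not yet been told apart. The tools are the identity theorem, the implicit function theorem for one equation, and Fubini's theorem. We use no stratification, cell decomposition, or form of Sard's theorem. The induction requires only measurability in the parameters of the features, so it also covers some heavy-tailed models that the original assumptions exclude.
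\end{abstract}

\section{Introduction}\label{section:intro}

Suppose that the past $\cF_t=\sigma(X_t,X_{t-1},\ldots)$ of a process $X_t$, $t\in\mathbb{Z}$, influences its future only through a statistic $S_t$, the \emph{predictive state}, with values in a $p$-dimensional set $\cS$. The state is hidden, but for a bounded function $\varphi$ of the next $m+1$ observations, the quantity
\begin{equation}\label{eqn:intro}
\Phi(S_t)=\mathbb{E}[\varphi(X_{t+1:t+m+1})\mid\cF_t]
\end{equation}
can be estimated by regression. The main theorem of \citet[Theorem~2]{WS26a} says that $\Phi$ is almost surely injective when $\varphi$ consists of $k\geq 2p+1$ random Fourier features. Their estimator is built on this fact.

Our goal is a simpler proof. It is easy to see that one random feature almost surely separates one \emph{given} pair of states. The difficulty is that there are uncountably many pairs. We show that the easy statement suffices. If a feature separates just one pair in a connected analytic family of pairs, then the pairs that it misses lie in countably many families of one dimension less. The next feature is independent of these families, so the argument can be repeated. The pairs start with dimension $2p$, and after $2p+1$ features none are left.

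\subsection{Related Work}\label{subsection:related_work}

We first recall the existing proofs, and then compare them with ours.

\subsubsection{Identification from $2p+1$ Measurements}

\paragraph*{Incidence Sets.} \citet{Sontag96,Sontag02} proved that $2p+1$ generic experiments identify the $p$ parameters of an analytic response. His proof studies the \emph{incidence set} of all tuples $(s,s',\vartheta_1,\ldots,\vartheta_k)$ in which $s$ and $s'$ are distinguishable but none of the experiments $\vartheta_i\in\R^q$ distinguishes them. Stratification theory bounds its dimension by $2p+k(q-1)$, so its projection to $\R^{kq}$ is null when $k>2p$. \citet{Alberti26} extend this principle to subanalytic model classes and to Gaussian multilinear measurements on Hilbert spaces.

\paragraph*{The Finite Witness Theorem.} \citet{DymGortler} prove a result of the same kind for semialgebraic functions. The finite witness theorem of \citet{Amir23} generalizes it to $\sigma$-subanalytic functions, using the o-minimality of the globally subanalytic sets. \citet{WS26a} obtain their theorem by verifying the hypotheses of that result, as they do in their work on parametric dynamic models \citep{WS26b,WS26c}.

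\subsubsection{Comparisons}\label{subsubsection:comparisons}

\paragraph*{An Earlier Proof by Calculus.} The most elementary earlier argument that we know is due to \citet{Letcher26}, in a study of recovering world models from $Q$-values. They keep the incidence set but avoid stratification theory. They split it into countably many pieces, pass to suitable partial derivatives of the $k$ equations, solve the resulting system by the implicit function theorem, and apply the easy case of Sard's theorem to the projection. Their count is in terms of the ambient dimension of the states. To deduce Theorem~\ref{thm:injective} from it, one must also parametrize the semialgebraic set $\cS$ by $p$ variables, for instance by cell decomposition \citep{BCR}.

We also pass to partial derivatives, but only for a single function (Lemma~\ref{lma:zeros}). The dimension count for the incidence set, the system of $k$ equations, and the estimate for the projection are all replaced by conditioning on one feature. The same lemma handles $\cS$, so no theorem of real algebraic geometry is needed.

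\paragraph*{Ideas Taken from Elsewhere.} Lemma~\ref{lma:zeros} and its proof are standard; see \citet{Mityagin} and \citet[Lemma~B.1]{BCK}. Lowering a dimension by choosing a function that is nonzero at one point of each component is a classical device of algebraic geometry. It appears in the usual proof of the theorem of \citet{Kronecker} that $n+1$ equations define any algebraic set in $n$-space. The last round of our induction, when countably many candidates remain, corresponds to Proposition~4.1 of \citet{Sontag26}. Our contribution is to run this induction with independent random features and to observe that it proves the whole theorem.

\subsubsection{Purpose of Our Work}

This note is about the proof of the identification theorem, which we keep at full strength. We do not revisit the supplementary convergence rates for neural networks in the appendix of \citet{WS26a}. Nor do we reprove the general finite witness theorem, which allows functions that are not analytic.

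\subsection{Our Contributions}

\begin{enumerate}
\item We give a self-contained proof of Theorem~\ref{thm:injective}, consisting of one lemma and three short steps.
\item The proof also gives Theorem~\ref{thm:general}. For any random features that are analytic in the state, $2p+1$ of them almost surely separate all pairs of states if and only if one of them almost surely separates each fixed pair.
\end{enumerate}

\paragraph*{Paper Outline.} Section~\ref{section:methods} states the results and explains the idea, and Section~\ref{section:conclusion} concludes. Appendix~\ref{section:additional} states the extension, Appendix~\ref{section:preliminaries} proves the lemma, and Appendices~\ref{section:proofs} and~\ref{section:additional_proofs} prove the theorems. Theorems~\ref{thm:sufficiency}--\ref{thm:conditional} are due to \citet{WS26a} and carry their numbering. We include the routine proofs of Theorems~\ref{thm:sufficiency} and~\ref{thm:conditional} for completeness. The new proof is contained in Appendices~\ref{section:preliminaries} and~\ref{subsection:main_proof}.

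\section{Methods and Main Ideas}\label{section:methods}

\subsection{Probabilistic Sequence Model}

The observations and states take values in Borel sets $\mathcal{X}\subseteq\R^d$ and $\cS\subseteq\R^r$, and satisfy
\begin{equation}\label{eqn:model}
X_{t+1}=G(\varepsilon_{t+1},S_t),\qquad S_t=\tau(S_{t-1},X_t)=R(X_{-\infty:t}),\qquad t\in\mathbb{Z}.
\end{equation}
Here $G$, $\tau$, and $R$ are Borel maps, the noise variables $\varepsilon_t$ are iid, and $\varepsilon_{t+1}$ is independent of $\cF_t$. The first result justifies calling $S_t$ a predictive state. Its discrete version is in \citet{SC01}.

\begin{theorem}\label{thm:sufficiency}
In the model~\eqref{eqn:model}, $X_{t+1:\infty}\indep X_{-\infty:t}\mid S_t$ for every $t\in\mathbb{Z}$.
\end{theorem}

\subsection{Predictive State Representations}

Fix an integer $m\geq0$. Write $P_s$ for the law of $X_{t+1:t+m+1}\in\R^{d(m+1)}$ given $S_t=s$, and $\psi_s(\omega)=\int e^{\ii\omega\cdot x}\,dP_s(x)$ for its characteristic function. Put $q=d(m+1)+1$, and draw $\vartheta_i=(\Omega_i,\alpha_i)\in\R^q$, $i=1,\ldots,k$, independently from
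$$\mu=N(0,I_{d(m+1)})\otimes U(-\pi,\pi).$$
These parameters define the random Fourier features \citep{RR07} and their expectations,
\begin{equation}\label{eqn:Phi}
\varphi_i(x)=\cos(\Omega_i\cdot x+\alpha_i),\qquad \Phi(s)=\left(\int\varphi_i\,dP_s\right)_{i=1}^k.
\end{equation}

A set is \emph{semialgebraic} if membership in it is determined by the signs (negative, zero, or positive) of finitely many real polynomials, which we call its \emph{defining polynomials}. Throughout, ``analytic'' means real analytic, and $\dim_H$ is Hausdorff dimension. The hypotheses below are exactly those of \citet{WS26a}.

\begin{assumption}\label{asmpt:main}
The state space and the laws $P_s$ have three properties:
\begin{enumerate}
\item $\cS\subset\R^r$ is compact and semialgebraic, and $\dim_H(\cS)=p$.
\item $P_s\neq P_{s'}$ for all distinct $s,s'\in\cS$.
\item For some open $O\subseteq\R^r$ containing $\cS$, the functions $\mathrm{Re}\,\psi_s(\omega)$ and $\mathrm{Im}\,\psi_s(\omega)$ extend to analytic functions of $(s,\omega)\in O\times\R^{d(m+1)}$.
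\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:injective}
Under Assumption~\ref{asmpt:main}, if $k\geq2p+1$, then $\Phi$ is injective on $\cS$ for $\mu^k$-almost every $(\vartheta_1,\ldots,\vartheta_k)$.
\end{theorem}

Once the features are fixed, $Z_t=\Phi(S_t)$ can therefore stand in for the state.

\begin{theorem}\label{thm:conditional}
Under Assumption~\ref{asmpt:main}, fix features for which $\Phi$ is injective. Then $\cL(X_{t+1}\mid Z_t)=\cL(X_{t+1}\mid S_t)$ almost surely, for every $t\in\mathbb{Z}$.
\end{theorem}

\subsection{One Feature at a Time}\label{subsection:idea}

Using the extensions in Assumption~\ref{asmpt:main}, define, for $s,s'\in O$ and $\vartheta=(\omega,\alpha)\in\R^q$,
\begin{equation}\label{eqn:Delta}
F(s,\vartheta)=\mathrm{Re}\big(e^{\ii\alpha}\psi_s(\omega)\big),\qquad \Delta_\vartheta(s,s')=F(s,\vartheta)-F(s',\vartheta).
\end{equation}
Both functions are analytic in all their arguments, and $\Phi(s)=(F(s,\vartheta_i))_{i=1}^k$ on $\cS$. Thus Theorem~\ref{thm:injective} says that $\Delta_{\vartheta_1},\ldots,\Delta_{\vartheta_k}$ almost surely have no common zero in
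$$\cD=\{(s,s')\in\cS\times\cS: s\neq s'\}.$$

The mechanism is already visible when $\cS$ is an interval, so that $\cD$ lies in a square. Mark one pair in $\cD$. The first feature almost surely separates it, so $\Delta_{\vartheta_1}$ is not identically zero, and its zeros lie on countably many analytic arcs. Mark one pair of $\cD$ on each arc that meets $\cD$. The second feature almost surely separates all of these countably many pairs, so $\Delta_{\vartheta_2}$ has only countably many zeros on those arcs. Countably many pairs remain, and the third feature almost surely separates them all. Appendix~\ref{subsection:main_proof} carries this out in every dimension.

\section{Conclusion and Future Work}\label{section:conclusion}

The two kinds of analyticity in Assumption~\ref{asmpt:main} have separate roles. Analyticity in $\omega$ makes one feature separate one pair, and analyticity in $s$ turns the separation of one pair into the loss of a whole dimension. Like the original proof, ours is qualitative. Bounds on the modulus of continuity of $\Phi^{-1}$ that hold with high probability would be useful for estimation, and would need further ideas.

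\subsection*{AI use statement}

This note, including its proofs, was written by an AI model. It is not the work of the authors of the paper that it discusses.

\begin{thebibliography}{99}

\bibitem[Alberti et~al.(2026)]{Alberti26}
G.~S. Alberti, D.~Poletti, S.~Sanna, and M.~Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.

\bibitem[Amir et~al.(2023)]{Amir23}
T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2306.06529.

\bibitem[Baik et~al.(2020)]{BCK}
H.~Baik, I.~Choi, and D.~M. Kim. Simple length spectra as moduli for hyperbolic surfaces and rigidity of length identities. arXiv:2012.05652, 2020.

\bibitem[Bochnak et~al.(1998)]{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

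\bibitem[Dym and Gortler(2022)]{DymGortler}
N.~Dym and S.~J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

\bibitem[Krantz and Parks(2002)]{KP}
S.~G. Krantz and H.~R. Parks. \emph{A Primer of Real Analytic Functions}. Birkh\"auser, second edition, 2002.

\bibitem[Kronecker(1882)]{Kronecker}
L.~Kronecker. Grundz\"uge einer arithmetischen Theorie der algebraischen Gr\"ossen. \emph{Journal f\"ur die reine und angewandte Mathematik}, 92:1--122, 1882.

\bibitem[Letcher et~al.(2026)]{Letcher26}
A.~Letcher, M.~Fellows, A.~D. Goldie, J.~Richens, J.~N. Foerster, and O.~Richardson. Inverting the Bellman equation: From $Q$-values to world models. arXiv:2606.21173, 2026.

\bibitem[Mityagin(2020)]{Mityagin}
B.~S. Mityagin. The zero set of a real analytic function. \emph{Mathematical Notes}, 107:529--530, 2020. arXiv:1512.07276.

\bibitem[Rahimi and Recht(2007)]{RR07}
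A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem[Shalizi and Crutchfield(2001)]{SC01}
C.~R. Shalizi and J.~P. Crutchfield. Computational mechanics: Pattern and prediction, structure and simplicity. \emph{Journal of Statistical Physics}, 104:817--879, 2001.

\bibitem[Sontag(1996)]{Sontag96}
E.~D. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. \emph{Advances in Computational Mathematics}, 5:245--268, 1996.

\bibitem[Sontag(2002)]{Sontag02}
E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science}, 12:553--583, 2002.

\bibitem[Sontag(2026)]{Sontag26}
E.~D. Sontag. When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined? arXiv:2612.47474, 2026.

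\bibitem[Wieck-Sosa and Shalizi(2026a)]{WS26a}
M.~Wieck-Sosa and C.~R. Shalizi. Generative sequence modeling for infinite memory processes via predictive states. arXiv:2609.38524, 2026a.

\bibitem[Wieck-Sosa and Shalizi(2026b)]{WS26b}
M.~Wieck-Sosa and C.~R. Shalizi. Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035, 2026b.

\bibitem[Wieck-Sosa and Shalizi(2026c)]{WS26c}
M.~Wieck-Sosa and C.~R. Shalizi. Estimating dynamic models by matching random features. arXiv:2607.21916, 2026c.

\end{thebibliography}

\appendix

\section{Additional Theoretical Results}\label{section:additional}

The induction does not depend on the form of the features or on the space from which they are drawn.

\begin{theorem}\label{thm:general}
Let $\cS$ satisfy part~1 of Assumption~\ref{asmpt:main}, let $O\supseteq\cS$ be open in $\R^r$, and let $(W,\mathcal{W},\mu)$ be any probability space. Let $F:O\times W\to\R$ be analytic in $s$ for each $\vartheta$, and measurable in $\vartheta$ for each $s$. For $k\geq2p+1$, the following are equivalent:
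\begin{enumerate}
\item For all distinct $s,s'\in\cS$, we have $\mu\{\vartheta:F(s,\vartheta)=F(s',\vartheta)\}=0$.
\item For $\mu^k$-almost every $(\vartheta_1,\ldots,\vartheta_k)$, the map $s\mapsto(F(s,\vartheta_i))_{i=1}^k$ is injective on $\cS$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $r=d$, $m=0$, and $X_{t+1}=S_t+\varepsilon_{t+1}$, where the characteristic function $\chi$ of the noise is nonzero almost everywhere. Then $\psi_s(\omega)=e^{\ii\omega\cdot s}\chi(\omega)$ is analytic in $s$. For $s\neq s'$, the number $c=\psi_s(\omega)-\psi_{s'}(\omega)$ is nonzero for almost every $\omega$, and then $\mathrm{Re}(e^{\ii\alpha}c)=0$ for at most two $\alpha\in(-\pi,\pi)$. By Theorem~\ref{thm:general}, $2p+1$ random Fourier features identify the state. This includes Cauchy noise, for which part~3 of Assumption~\ref{asmpt:main} fails.
\end{remark}

\section{Preliminaries}\label{section:preliminaries}

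A \emph{box} is a product of nonempty open intervals, which may be unbounded. The point $\R^0$ counts as a box. Countable families may be finite or empty.

\begin{definition}\label{def:graph}
An \underline{$n$-graph} in $\R^N$ is a set $\Gamma=\gamma(B)$, where $B\subseteq\R^n$ is a box, $\gamma:B\to\R^N$ is analytic, and $n$ of the component functions of $\gamma$ are the coordinates $u_1,\ldots,u_n$ of its argument. We call $n$ the dimension of the graph.
\end{definition}

Up to the order of the coordinates, $\Gamma$ is the graph of an analytic map on $B$. In particular, a $0$-graph is a point. Directly from the definition, the product of an $n$-graph and an $n'$-graph is an $(n+n')$-graph, and $\gamma$ maps any graph contained in $B$ onto a graph of the same dimension.

We use two textbook facts about an analytic function $h$ on an open set $U\subseteq\R^n$ \citep{KP}.
\begin{itemize}
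\item \emph{Identity theorem.} If $U$ is connected, and $h$ and all its partial derivatives vanish at one point, then $h\equiv0$.
\item \emph{Implicit function theorem.} If $h(u)=0$ and $\nabla h(u)\neq0$, then $u$ has an open neighborhood $V\subseteq U$ such that $V\cap\{h=0\}$ is an $(n-1)$-graph.
\end{itemize}

\begin{lemma}\label{lma:zeros}
Let $\Gamma$ be an $n$-graph with $n\geq1$. Let $f$ be analytic on an open set containing $\Gamma$, and not identically zero on $\Gamma$. Then the zeros of $f$ in $\Gamma$ are covered by countably many $(n-1)$-graphs contained in $\Gamma$.
\end{lemma}

\begin{proof}
Write $\Gamma=\gamma(B)$ and $g=f\circ\gamma$, and suppose $g(u)=0$. By the identity theorem, some partial derivative of $g$ is nonzero at $u$. Take one of least order. That order is positive, so the derivative can be written as $\partial_j\partial^\beta g$, and by minimality $u$ belongs to
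$$H_\beta=\{w\in B:\partial^\beta g(w)=0,\ \nabla\partial^\beta g(w)\neq0\}.$$
There are countably many multi-indices $\beta$. By the implicit function theorem, applied to $\partial^\beta g$ on the open set where its gradient is nonzero, each $H_\beta$ is a union of relatively open subsets that are $(n-1)$-graphs. Countably many of these cover $H_\beta$, since $\R^n$ is second countable. Their images under $\gamma$ form the required cover.
\end{proof}

\section{Proofs of Main Results}\label{section:proofs}

\subsection{Proof of Theorem~\ref{thm:sufficiency}}

This is the usual argument for the Markov property. We claim that, for Borel sets $A_1,\ldots,A_L$, there is a Borel function $h:\R^r\to[0,1]$ such that, for all $t$,
$$\mathbb{P}(X_{t+1}\in A_1,\ldots,X_{t+L}\in A_L\mid\cF_t)=h(S_t)\quad\text{almost surely}.$$
For $L=0$, take $h=1$. If $\tilde h$ works for $A_2,\ldots,A_L$, then conditioning first on $\cF_{t+1}$ turns the left side into $\mathbb{E}[\mathbf{1}_{A_1}(X_{t+1})\tilde h(S_{t+1})\mid\cF_t]$. Since $S_t$ is $\cF_t$-measurable and $\varepsilon_{t+1}$ is independent of $\cF_t$, this equals $h(S_t)$ for
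$$h(s)=\mathbb{E}\big[\mathbf{1}_{A_1}(G(\varepsilon_0,s))\,\tilde h\big(\tau(s,G(\varepsilon_0,s))\big)\big],\quad s\in\cS,$$
extended by zero outside $\cS$. This proves the claim.

The events $A$ for which $\mathbb{P}(A\mid\cF_t)$ has a $\sigma(S_t)$-measurable version form a $\lambda$-system. By the claim and the $\pi$--$\lambda$ theorem, they include all of $\sigma(X_{t+1:\infty})$. As $\sigma(S_t)\subseteq\cF_t$, we get $\mathbb{P}(A\mid\cF_t)=\mathbb{P}(A\mid S_t)$ almost surely for every $A\in\sigma(X_{t+1:\infty})$, which is the stated conditional independence. \qed

\subsection{Proof of Theorem~\ref{thm:injective}}\label{subsection:main_proof}

Recall $\Delta_\vartheta$ and $\cD$ from Section~\ref{subsection:idea}. We treat one pair, then the pairs on one graph, and then all pairs.

\paragraph*{Step 1.} We show that, for each fixed $(s,s')\in\cD$,
\begin{equation}\label{eqn:one_pair}
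\mu\{\vartheta:\Delta_\vartheta(s,s')=0\}=0.
\end{equation}
Distinct laws have distinct characteristic functions, so $c=\psi_s(\omega)-\psi_{s'}(\omega)\neq0$ for some $\omega$. At $\vartheta=(\omega,-\arg c)$, the analytic function $\vartheta\mapsto\Delta_\vartheta(s,s')$ equals $|c|\neq0$. By Lemma~\ref{lma:zeros} with $\Gamma=\R^q$, its zeros lie in countably many $(q-1)$-graphs. Each of these meets every line in one coordinate direction at most once, so it is Lebesgue null by Fubini's theorem. Since $\mu$ has a density, \eqref{eqn:one_pair} follows.

\paragraph*{Step 2.} For a graph $\Gamma\subseteq O\times O$ and an integer $\ell\geq1$, let
$$E_\ell(\Gamma)=\{(\vartheta_1,\ldots,\vartheta_\ell):\Delta_{\vartheta_1},\ldots,\Delta_{\vartheta_\ell}\text{ have a common zero in }\Gamma\cap\cD\}.$$
This set is measurable. Indeed, $\Gamma$ and $\cD$ are $\sigma$-compact, so $\Gamma\cap\cD$ is a countable union of compact sets $K$. A common zero in $K$ exists exactly when $\inf_{v\in K}\sum_i|\Delta_{\vartheta_i}(v)|=0$, and the infimum can be taken over a countable dense subset of $K$.

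We prove by induction on $n$ that
\begin{equation}\label{eqn:one_graph}
\mu^\ell(E_\ell(\Gamma))=0\quad\text{for every $n$-graph $\Gamma\subseteq O\times O$ and every $\ell>n$.}
\end{equation}
If $\Gamma\cap\cD$ is empty, then so is $E_\ell(\Gamma)$. Otherwise, fix a pair $v\in\Gamma\cap\cD$. If $n=0$, then $\Gamma=\{v\}$, and \eqref{eqn:one_pair} gives the claim.

Let $n\geq1$. By \eqref{eqn:one_pair}, $\Delta_{\vartheta_1}(v)\neq0$ for $\mu$-almost every $\vartheta_1$. Fix such a $\vartheta_1$. Lemma~\ref{lma:zeros} covers the zeros of $\Delta_{\vartheta_1}$ in $\Gamma$ by countably many $(n-1)$-graphs $\Gamma_j\subseteq\Gamma$, so
$$\{(\vartheta_2,\ldots,\vartheta_\ell):(\vartheta_1,\ldots,\vartheta_\ell)\in E_\ell(\Gamma)\}\subseteq\bigcup_j E_{\ell-1}(\Gamma_j).$$
The right side is $\mu^{\ell-1}$-null by the induction hypothesis. Thus almost every section of the measurable set $E_\ell(\Gamma)$ is null, and Fubini's theorem gives \eqref{eqn:one_graph}. (The $\Gamma_j$ only bound one section, so they need not depend measurably on $\vartheta_1$.)

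\paragraph*{Step 3.} We cover $\cS$ by countably many graphs in $O$ of dimension at most $p$. To start, $O$ is a countable union of boxes, which are $r$-graphs. It therefore suffices to show that, if $\Gamma=\gamma(B)$ is an $n$-graph with $n>p$, then $\cS\cap\Gamma$ is covered by countably many $(n-1)$-graphs in $\Gamma$, and to apply this at most $r$ times.

Let $s=\gamma(u)\in\cS$, and suppose that each defining polynomial of $\cS$ is either identically zero on $\Gamma$ or nonzero at $s$. Then all of them have constant sign on $\gamma(U)$ for some open $U\subseteq B$ containing $u$, so $\gamma(U)\subseteq\cS$. A coordinate projection maps $\gamma(U)$ onto $U$, and projections do not increase Hausdorff dimension. Hence $p\geq\dim_H(U)=n$, a contradiction. So every point of $\cS\cap\Gamma$ is a zero of a defining polynomial that is not identically zero on $\Gamma$. Applying Lemma~\ref{lma:zeros} to these finitely many polynomials gives the cover.

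Taking products, we cover $\cD$ by countably many graphs $\Gamma\subseteq O\times O$ of dimension at most $2p<k$. If $\Phi$ is not injective, then $(\vartheta_1,\ldots,\vartheta_k)$ lies in $E_k(\Gamma)$ for one of them. By \eqref{eqn:one_graph}, this has probability zero. \qed

\subsection{Proof of Theorem~\ref{thm:conditional}}

We follow \citet{WS26a}. The map $\Phi$ is a continuous injection on the compact set $\cS$, so its inverse on $\Phi(\cS)$ is continuous. Hence $\sigma(Z_t)=\sigma(S_t)$, and the two conditional laws agree. \qed

\section{Proofs of Additional Results}\label{section:additional_proofs}

\subsection{Proof of Theorem~\ref{thm:general}}

Put $\Delta_\vartheta(s,s')=F(s,\vartheta)-F(s',\vartheta)$, so that the first statement is \eqref{eqn:one_pair}. Steps~2 and~3 of Appendix~\ref{subsection:main_proof} use only \eqref{eqn:one_pair}, part~1 of Assumption~\ref{asmpt:main}, analyticity in $(s,s')$, and measurability in $\vartheta$. They therefore give the second statement. Conversely, if one feature fails to separate some fixed pair with probability $\delta>0$, then all $k$ features fail to separate it with probability $\delta^k>0$. \qed

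\end{document}
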